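\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Ee}{{\mathcal E}}
\newcommand{\Ff}{{\mathcal F}}
\newcommand{\Kk}{{\mathcal K}}
\newcommand{\Oo}{{\mathcal O}}
\newcommand{\Tt}{{\mathcal T}}
\newcommand{\pb}{{\mathbf p}}
\newcommand{\g}{{\mathfrak g}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Attainment on singular statistical models]{Asymptotic attainment of the Cram\'er-Rao bound on singular statistical models}
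\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a converse to the Cram\'er-Rao inequality of Jost, L\^e and Schwachh\"ofer. On an identifiable, possibly singular, model of dimension $m$ and class $C^m$, every visible $C^m$-function has estimators whose bias tends to zero in $C^1$ and whose variance asymptotically attains the bound given by the reduced Fisher metric at every point. For $m\ge2$ both conclusions fail in class $C^{m-1}$. On unidentifiable models we characterize the functions that can be estimated in this sense, find the exact bound, and decide when one sequence of estimators attains it everywhere. For analytic models the results hold for $C^1$-functions and for the mean square error. The main tool is a Sard theorem for curves in the image of a map.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The Cram\'er-Rao bound serves as a standard of efficiency because, on regular statistical models, it is attained in the limit of large samples \cite{Borovkov1998, IH1981}. Many models in use are singular: their Fisher metric $\g$ degenerates at some points, and different parameters may give the same distribution \cite{Watanabe2009}. For such a model $(M,\Om,\pb)$, Jost, L\^e and Schwachh\"ofer \cite[Theorem 4.4]{JLS2017} proved that the variance of a regular estimator $T$ with mean $f$ satisfies
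\begin{equation}\label{eq:JLS}
V_\xi[T]\ge \|df\|^2_{\hat\g^{-1}}(\xi).
\end{equation}
Here $\hat\g$ is the reduced Fisher metric on the essential tangent space $T_\xi M/\ker d\pb$. The right hand side is defined for every \emph{visible} function, that is, whenever $df$ vanishes on $\ker d\pb$.

We ask whether these two notions are the exact ones. \emph{Does every visible function arise from estimators in the limit of large samples, and can these estimators attain \eqref{eq:JLS} at all points at once?} Since the bound involves the derivative of the mean, we require the bias to tend to zero together with its first derivative. Without such a requirement, Hodges' estimator beats the bound even on a regular model.

The classical constructions do not answer the question. On the model $N(\xi^3,1)$ the function $f=\xi^2$ is visible. The bound equals $4/(9\xi^2)$ for $\xi\ne0$ and $0$ for $\xi=0$, so it is neither continuous nor locally bounded. For the maximum likelihood estimator $T_n=|\bar x_n|^{2/3}$, the quantity $nV_0[T_n]$ grows like $n^{1/3}$. On a general smooth model the singular set can be any closed set, and there is no normal form near it.

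We show that the answer is governed by the smoothness threshold of the Morse-Sard theorem. Let $\pb$ be injective and $m=\dim M$. If the model and $f$ are of class $C^m$, both parts of the question have a positive answer, with no condition on the singular set (Corollary \ref{cor:ident}). In class $C^{m-1}$ both have a negative answer (Proposition \ref{prop:sharp}). If $\pb$ is not injective, all essential tangent spaces along a fiber of $\pb$ must be used together. This gives a smaller class of functions and a larger bound, and Theorem \ref{thm:main} shows that both are exact. To our knowledge no attainment theorem was available for general singularities; see Subsection \ref{subs:compare}.

In Section \ref{sec:visible} we introduce strongly visible functions and common pre-gradients, and derive the necessary conditions.

In Section \ref{sec:approx} we prove a Sard theorem along curves. From it we deduce that strongly visible functions can be approximated by functions of finitely many expectations, with control of their pre-gradients.

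In Section \ref{sec:attain} we construct the estimators, treat special cases, and show that the smoothness assumptions are needed. We end with a comparison with earlier work and a summary.

\medskip
{\bf Notations}. Throughout, $M$ is a connected second countable smooth manifold of finite dimension $m\ge1$, possibly with boundary. Vectors and covectors are measured by the norm $|\cdot|$ of an auxiliary Riemannian metric. The model $(M,\Om,\pb)$ is a $2$-integrable statistical model as in \cite{JLS2017}. Thus $\pb$ and $\pb^{1/2}$ are $C^1$-maps, for the total variation norm and the $L^2$-norm respectively, and for $v\in T_\xi M$, also at boundary points,
\begin{equation}\label{eq:score}
d\pb(v)=s_v\,\pb(\xi),\qquad d\pb^{1/2}(v)=\tfrac12 s_v\,\pb(\xi)^{1/2},\qquad \g(v,v)=\|s_v\|^2 .
\end{equation}
Here $s_v=\p_v\log\pb\in L^2(\pb(\xi))$ has mean zero. A \emph{fiber} is a set $\pb^{-1}(\mu)$ with $\mu\in\pb(M)$. We write $\E_\xi$ and $V_\xi$ for mean and variance when $x_1,x_2,\dots$ are independent with law $\pb(\xi)$.

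\section{Strongly visible functions and common pre-gradients}\label{sec:visible}

In this section we specify the estimators under consideration (Definition \ref{def:unbiased}) and find the conditions they impose on the estimated function and on the variance (Proposition \ref{prop:lower}). We then express these conditions in coordinates given by expectations (Lemma \ref{lem:ell}).

\subsection{Asymptotically $C^1$-unbiased estimators}

An \emph{estimator} is a measurable function $T_n:\Om^n\to\R$. As in \cite{Janssen2003}, we do not require it to factor through $M$. It is \emph{regular} if $\E_\xi T_n^2$ is locally bounded in $\xi$. The $n$-fold product model is $2$-integrable, so by \cite[Proposition 3.3]{JLS2017} the mean $f_n(\xi):=\E_\xi T_n$ of a regular estimator satisfies
\begin{equation}\label{eq:diff}
df_n(v)=\E_\xi\Big(T_n\sum_{i=1}^n s_v(x_i)\Big).
\end{equation}

\begin{definition}\label{def:unbiased}
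A sequence $(T_n)$ of regular estimators is \emph{asymptotically $C^1$-unbiased} for $f\in C^1(M)$ if $f_n\to f$ and $df_n\to df$ uniformly on compact sets.
\end{definition}

\begin{definition}\label{def:strong}
A function $f\in C^1(M)$ is \emph{strongly visible} if it is constant on each fiber and if, for every compact subset $L$ of a fiber $\pb^{-1}(\mu)$ and every $\eps>0$, there is $\psi\in L^2(\mu)$ with
\[
|df(v)-\la\psi,s_v\ra|\le\eps|v|\qquad\text{for all }\xi\in L,\ v\in T_\xi M .
\]
\end{definition}

Strongly visible functions are visible.

\begin{definition}\label{def:common}
A \emph{common pre-gradient} of $f$ at $\mu$ is a function $\psi\in L^2(\mu)$ such that $df(v)=\la\psi,s_v\ra$ for all $\xi\in\pb^{-1}(\mu)$ and all $v\in T_\xi M$. Let $\Tt_\mu\subset L^2(\mu)$ be the closed span of all these $s_v$. Common pre-gradients, if they exist, have the same orthogonal projection $\psi_\mu$ to $\Tt_\mu$. We put
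\[
B_f(\xi):=\|\psi_{\pb(\xi)}\|,
\]
and $B_f(\xi):=\infty$ if there is no common pre-gradient at $\pb(\xi)$.
\end{definition}

By the Riesz representation theorem,
\begin{equation}\label{eq:sup}
B_f(\xi)^2=\sup\Big\{2\sum_j df(v_j)-\Big\|\sum_j s_{v_j}\Big\|^2\Big\},
\end{equation}
where the supremum is over finite families of tangent vectors of $M$ based at points of the fiber through $\xi$.

\begin{remark}\label{rem:inj}
Let $\pb$ be injective. Since $T_\xi M$ is finite dimensional, a visible $C^1$-function has a pre-gradient at each point, and so it is strongly visible. Moreover
\[
B_f(\xi)^2=\sup_{v\in T_\xi M}\{2df(v)-\g(v,v)\}=\|df\|^2_{\hat\g^{-1}}(\xi).
\]
This function is finite and lower semicontinuous.
\end{remark}

The next proposition is the usual projection argument, applied to a whole fiber.

\begin{proposition}\label{prop:lower}
Let $(T_n)$ be asymptotically $C^1$-unbiased for $f$. Then $f$ is strongly visible, and
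\[
\liminf_{n\to\infty} nV_\xi[T_n]\ge B_f(\xi)^2\qquad\text{for all }\xi\in M.
\]
If $nV_\xi[T_n]\to B_f(\xi)^2<\infty$ and $\mu=\pb(\xi)$, then
\begin{equation}\label{eq:linear}
\sqrt n\,(T_n-f_n(\xi))-\frac1{\sqrt n}\sum_{i=1}^n\psi_\mu(x_i)\longrightarrow0\quad\text{in mean square.}
\end{equation}
\end{proposition}

\begin{proof}
The map $\Lambda_ns:=n^{-1/2}\sum_i s(x_i)$ embeds the mean zero subspace of $L^2(\mu)$ isometrically into $L^2(\mu^n)$. Put $W_n:=\sqrt n(T_n-f_n(\xi))$ and $\psi_n:=\Lambda_n^*W_n$. Then $\|\psi_n\|^2\le nV_\xi[T_n]$. By \eqref{eq:diff}, $\psi_n$ is a common pre-gradient of $f_n$ at $\mu$. Since each $f_n$ is constant on fibers, it follows that $f$ is strongly visible. For $s=\sum_j s_{v_j}$ as in \eqref{eq:sup},
\[
nV_\xi[T_n]\ge 2\la\psi_n,s\ra-\|s\|^2\longrightarrow 2\sum_jdf(v_j)-\|s\|^2 ,
\]
which gives the inequality.

Under the last hypothesis $(\psi_n)$ is bounded, so $\la\psi_n,s\ra\to\la\psi_\mu,s\ra$ for all $s\in\Tt_\mu$. Hence
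\[
\|W_n-\Lambda_n\psi_\mu\|^2=\|W_n\|^2-2\la\psi_n,\psi_\mu\ra+\|\psi_\mu\|^2\longrightarrow0. \qedhere
\]
\end{proof}

\begin{example}\label{ex:mix}
Consider the normal mixture $\pb(a,b)=(1-a)N(0,1)+aN(b,1)$ on $M=[0,1]\times\R$, as in \cite[Example 2.11]{JLS2017}. It is an injective immersion off the fiber $\{ab=0\}$. Along this fiber the nonzero coordinate scores are
\[
s_{\p_b}=ax\ \text{ at }(a,0),\qquad s_{\p_a}=e^{bx-b^2/2}-1=\sum_{k\ge1}\frac{b^k}{k!}H_k(x)\ \text{ at }(0,b),
\]
where the $H_k$ are the Hermite polynomials, $\|H_k\|^2=k!$. Their scalar products with $\psi=\sum_{k\ge1} c_kH_k$ are $c_1a$ and $\sum c_kb^k$.

Let $f\in C^1(M)$ vanish on $\{ab=0\}$. Then $f$ is visible. It is strongly visible if and only if $\p_bf(a,0)=\kappa a$ for a constant $\kappa$. Indeed, the polynomials in $\kappa b+b^2\R[b]$ approximate $\p_af(0,b)$ uniformly on compact intervals. Thus $a^2b$ is visible and constant on fibers, but not strongly visible.

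For strongly visible $f$ we have $B_f^2=\sum k!\,c_k^2$ on $\{ab=0\}$ if $\p_af(0,b)=\sum c_kb^k$ for all $b$ with $c_1=\kappa$, and $B_f=\infty$ there otherwise. For $f=ab^2$ this gives $B_f^2=2$. The bound in \eqref{eq:JLS} is only $b^4/(e^{b^2}-1)<1$ at $(0,b)$, $b\neq0$, and $0$ at $(a,0)$.
\end{example}

\subsection{Expectation coordinates}\label{subs:coord}

The model is dominated by a finite measure $\mu_0$ \cite[Proposition 2.3]{JLS2017}. Choose a countable algebra of measurable sets $A_1,A_2,\dots$, generating a $\sigma$-algebra $\Ff_0$, such that $\pb(\xi)$ has an $\Ff_0$-measurable density for a countable dense set of $\xi$. Since $L^1(\Ff_0,\mu_0)$ is closed in $L^1(\mu_0)$, all $\pb(\xi)$ and all $d\pb(v)$ have $\Ff_0$-measurable densities. So all $s_v$ are $\Ff_0$-measurable.

Let $H:=\ell^2$, and define
\[
\Phi:=(2^{-i}\chi_{A_i})_{i\ge1}:\Om\to H,\qquad u=(u_i)_{i\ge1}:M\to H,\quad u(\xi):=\E_\xi\Phi .
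\]
The map $u$ is $C^1$, has the same fibers as $\pb$, and satisfies $\ker du=\ker d\pb$. For $\ell\in H$ and $y=u(\xi)$ put
\[
q_y(\ell):=V_\xi[\la\ell,\Phi\ra]^{1/2}\le|\ell| .
\]
This is a seminorm in $\ell$. If $K\subset M$ is compact, then $q$ is continuous on $u(K)\times H$. Likewise, a continuous function $f$ that is constant on fibers equals $\bar f\circ u$, with $\bar f$ continuous on $u(K)$.

\begin{lemma}\label{lem:ell}
Let $f$ be strongly visible, let $L$ be a compact subset of the fiber through $\xi$, and let $\eps>0$. There is $\ell\in H$ such that $|\la\ell,du\ra-df|<\eps$ on $L$ and $q_{u(\xi)}(\ell)<B_f(\xi)+\eps$.
\end{lemma}

\begin{proof}
Let $\mu=\pb(\xi)$. If $B_f(\xi)<\infty$, take $\psi=\psi_\mu$. Otherwise take $\psi$ from Definition \ref{def:strong} with $\eps/2$, and replace it by its conditional expectation given $\Ff_0$. The functions $\la\ell,\Phi\ra$ are dense in $L^2(\Ff_0,\mu)$, and $\la\ell,du(v)\ra=\E_\xi(\la\ell,\Phi\ra s_v)$. As $\g$ is bounded on $L$, any $\ell$ with $\la\ell,\Phi\ra$ close enough to $\psi$ will do.
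\end{proof}

We say that the model is \emph{of class $C^k$} if $\xi\mapsto\pb(\xi)(A)$ is $C^k$ for every measurable $A$. It is \emph{analytic} if $M$ and these functions are real analytic, up to the boundary. Our results hold under either of the following hypotheses.
\begin{itemize}
\item[(Sm)] The model and the function $f$ are of class $C^m$, where $m=\dim M$.
\item[(An)] The model is analytic, and $f$ is of class $C^1$.
\end{itemize}

\section{Hidden tangents and approximation of visible functions}\label{sec:approx}

A rectifiable curve in $\pb(M)$ need not lift to a rectifiable curve in $M$. Its velocity might therefore lie outside all the essential tangent spaces, and it would then constrain estimators in a way that $B_f$ does not record. We show that under (Sm) or (An) this happens only at a negligible set of times (Propositions \ref{prop:sard} and \ref{prop:an}). A chain rule follows (Lemma \ref{lem:chain}), and by duality it yields the main result of this section, Proposition \ref{prop:approx}.

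\subsection{A Sard theorem along curves}

\begin{definition}\label{def:hidden}
A finite or countable family $w=(w_i)$ of $C^1$-functions on $M$ \emph{has no hidden tangents} if the following holds for every map $\xi:I\to M$ on an open interval. For almost every $s$ at which all $w_i\circ\xi$ are differentiable, there is $v\in T_{\xi(s)}M$ with
\begin{equation}\label{eq:tangent}
(w_i\circ\xi)'(s)=dw_i(v)\qquad\text{for all }i .
\end{equation}
The map $\xi$ is not assumed to be continuous or measurable.
\end{definition}

For a single function this is a form of Morse's theorem on critical values \cite{Morse1939}. For several functions we follow Yomdin's method \cite{Yomdin1983} of passing to Taylor polynomials on small cubes, and we combine it with the following theorem of Kurdyka and Parusi\'nski \cite{KP2006}.

\smallskip
\emph{Let $(\Gamma_t)_{t\in\R^k}$ be a semialgebraic family of subsets of a Euclidean space. There are constants $R$ and $C_0$ such that each $\Gamma_t$ is a union of at most $R$ pieces with this property: any two points of a piece are joined within it by a rectifiable arc of length at most $C_0$ times their distance.}

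\begin{proposition}\label{prop:sard}
A finite or countable family of $C^m$-functions on an $m$-dimensional manifold has no hidden tangents.
\end{proposition}

\begin{proof}
The solutions $v$ of the first $N$ equations in \eqref{eq:tangent} form an affine subspace of $T_{\xi(s)}M$, and a decreasing sequence of nonempty affine subspaces is eventually constant. So it suffices to treat a map $w:M\to\R^N$. Put $c:=w\circ\xi$.

For a polynomial map $P:\R^m\to\R^N$ of degree at most $m$, a vector $l\in\R^N$, a number $\kappa>0$ and a cube $D'\subset\R^m$, define
\begin{align*}
Z&:=\{z\in D' : |\la l,dP_z(v)\ra|\le|dP_z(v)|+\kappa|v|\ \text{ for all }v\in\R^m\},\\
\Gamma&:=\{(P(z),\kappa z):z\in Z\}\subset\R^{N+m}.
\end{align*}
The sets $\Gamma$ form one semialgebraic family, which depends only on $m$ and $N$. Let $R,C_0$ be its constants and put $C:=\sqrt2\,C_0$. Along a Lipschitz arc $(P(z(t)),\kappa z(t))$ in $\Gamma$, the derivative of $\la l,P(z(t))\ra$ is bounded in absolute value by $\sqrt2$ times the speed. Hence $Z$ is a union of at most $R$ pieces, on each of which
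\begin{equation}\label{eq:piece}
|\la l,P(z)-P(z')\ra|\le C|P(z)-P(z')|+C\kappa|z-z'| .
\end{equation}

Suppose that $c'(s)$ exists and does not lie in the image of $dw_{\xi(s)}$. Take a large multiple of the component of $c'(s)$ orthogonal to this image, and choose $l\in\Q^N$ within distance $1$ of it. Then $\la l,c'(s)\ra>C|c'(s)|+1$, and
\begin{equation}\label{eq:flat}
|\la l,dw(v)\ra|\le|dw(v)|\qquad\text{for all }v\in T_{\xi(s)}M .
\end{equation}
For all $s'$ close to $s$ we obtain
\begin{equation}\label{eq:steep}
|\la l,c(s')-c(s)\ra|\ge C|c(s')-c(s)|+|s'-s| .
\end{equation}
The set of such $s$ is therefore a countable union of sets $E$ of the following kind: $\xi(E)$ lies in one closed coordinate cube $[0,1]^m$, and \eqref{eq:flat} and \eqref{eq:steep} hold with one vector $l$ for all $s,s'\in E$. We show that $E$ is a null set.

Divide the cube into $\delta^{-m}$ cubes $D'$ of side $\delta$. On each $D'$ let $P$ be the Taylor polynomial of $w$ of degree $m$ at the center. The $m$-th derivatives of $w$ are uniformly continuous, so
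\[
|w-P|\le\eta\,\delta^m,\qquad |dw-dP|\le\eta\,\delta^{m-1}\qquad\text{on }D',
\]
where $\eta=\eta(\delta)>0$ is independent of $D'$ and tends to $0$ with $\delta$. Put $\kappa:=(1+|l|)\eta\delta^{m-1}$. By \eqref{eq:flat}, $\xi(E)\cap D'\subset Z$.

Let $s,s'\in E$ be such that $\xi(s)$ and $\xi(s')$ lie in the same piece of $Z$. Then \eqref{eq:piece} gives
\[
|\la l,c(s')-c(s)\ra|\le C|c(s')-c(s)|+C'\eta\,\delta^m ,
\]
with $C':=2|l|+2C+C(1+|l|)\sqrt m$. By \eqref{eq:steep}, $|s-s'|\le C'\eta\delta^m$. Thus $E$ is covered by at most $R\delta^{-m}$ sets of diameter at most $C'\eta\delta^m$. Its outer measure is at most $RC'\eta(\delta)$, and we let $\delta\to0$.
\end{proof}

For analytic models a stratification takes the place of this estimate.

\begin{lemma}\label{lem:boxes}
Let the model be analytic. There are countably many submanifolds $\Sigma_j\subset M$ and compact sets $S_j\subset\Sigma_j$ with $M=\bigcup S_j$ and the following properties.
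\begin{enumerate}
\item $\Sigma_j$ has a chart onto a product $U_j\times U_j'$ of open balls, possibly of dimension $0$.
\item The projection to $U_j$ equals $\pi_j\circ u$, where $\pi_j$ selects finitely many coordinates of $H$.
\item Let $\iota_j:U_j\to\Sigma_j$ be the inclusion of a slice $U_j\times\{z_0\}$. Every visible $C^1$-function $g$ satisfies
\begin{equation}\label{eq:factor}
g=g\circ\iota_j\circ\pi_j\circ u\qquad\text{on }\Sigma_j .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that every analytic submanifold $\Sigma\subset M$ without boundary is covered by countably many submanifolds on which $u$ has constant rank. We use induction on $\dim\Sigma$, and may assume that $\Sigma$ is a connected coordinate domain. Let $r$ be the maximal rank of $u|_\Sigma$. If $r=0$ we are done. Otherwise some $r\times r$ minor $\Delta$ of its Jacobian matrix is not identically zero, and the rank is $r$ on $\{\Delta\ne0\}$. Each zero of $\Delta$ has finite order, so it lies in one of the hypersurfaces $\{\p^\alpha\Delta=0,\ d\p^\alpha\Delta\ne0\}$. This proves the claim.

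Apply the claim to the interior and to the boundary of $M$. Near any point of a submanifold of constant rank $r$, choose $r$ functions $u_i$ with independent differentials and complete them to a product chart. Then $du$ vanishes along the second factor, and so does $dg$ for visible $g$. This gives \eqref{eq:factor}. Countably many compact subsets of such charts cover the submanifold.
\end{proof}

\begin{proposition}\label{prop:an}
If $f$ is visible and {\rm(Sm)} or {\rm(An)} holds, then the family $(f,u_1,u_2,\dots)$ has no hidden tangents.
\end{proposition}

\begin{proof}
Under (Sm) this is Proposition \ref{prop:sard}. Assume (An). All but countably many $s\in I$ are non-isolated points of some set $\xi^{-1}(\Sigma_j)$. Let $s$ be such a point at which $f\circ\xi$ and all $u_i\circ\xi$ are differentiable. Put $v:=((\pi_j\circ u\circ\xi)'(s),0)\in T_{\xi(s)}\Sigma_j$. Taking difference quotients within $\xi^{-1}(\Sigma_j)$ in \eqref{eq:factor}, for $g=f$ and $g=u_i$, we obtain \eqref{eq:tangent}.
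\end{proof}

\subsection{A chain rule for curves in the image}

\begin{lemma}\label{lem:chain}
Assume {\rm(Sm)} or {\rm(An)}. Let $f$ be visible and constant on fibers, and let $K\subset M$ be compact. Let $c:[0,1]\to u(K)$ be a continuous curve with absolutely continuous coordinates, and let $\vartheta\in L^1(0,1)$. Suppose that for almost every $t$,
\begin{equation}\label{eq:hyp}
\xi\in K,\quad u(\xi)=c(t),\quad v\in T_\xi M,\quad du(v)=c'(t)\quad\Longrightarrow\quad df(v)\le\vartheta(t),
\end{equation}
where $c'$ is taken coordinatewise. Then $\bar f(c(1))-\bar f(c(0))\le\int_0^1\vartheta$.
\end{lemma}

\begin{proof}
Put $h(t):=\bar f(c(t))-\int_0^t\vartheta$, and suppose that $h(1)>h(0)$. For $s\in I:=(h(0),h(1))$ let $\tau(s)$ be the first time at which the continuous function $h$ equals $s$. Then $\tau$ is increasing. Choose $\xi(s)\in K$ with $u(\xi(s))=c(\tau(s))$. We have
\[
f(\xi(s))=s+\int_0^{\tau(s)}\vartheta .
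\]

We use two facts about an increasing function $\tau$, for which see \cite{SV1969}. First, $\tau'=0$ almost everywhere on the preimage of any null set. Second, if $G$ is absolutely continuous, then $(G\circ\tau)'=(G'\circ\tau)\,\tau'$ almost everywhere, the product being read as $0$ where $\tau'=0$.

By the second fact and Proposition \ref{prop:an}, for almost every $s\in I$ there is $v\in T_{\xi(s)}M$ with
\[
du(v)=c'(\tau(s))\,\tau'(s),\qquad df(v)=1+\vartheta(\tau(s))\,\tau'(s).
\]
Here $\tau'(s)=0$ is impossible, because $f$ is visible. By the first fact we may therefore choose $s$ so that \eqref{eq:hyp} holds at $t=\tau(s)$. But the vector $v/\tau'(s)$ violates \eqref{eq:hyp}.
\end{proof}

\subsection{Approximation by functions of finitely many expectations}

A function $F:H\to\R$ is \emph{cylindrical} if it is a $C^1$-function of finitely many coordinates. We need the stationary case of the superposition principle of Ambrosio and Trevisan \cite[Theorem 7.1]{AT2014}; see also \cite[Theorem 3.4]{ST2017}. Since the norm topology and the product topology agree on compact subsets of $H$, it can be stated as follows.

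\smallskip
\emph{Let $\nu$ be a probability measure on a compact set $Y\subset H$, and let $b:Y\to H$ be a bounded Borel map with $\int\la b,\nabla F\ra\,d\nu=0$ for all cylindrical $F$. Then there is a probability measure $\lambda$ on $C([0,1],Y)$ such that $c(t)$ has law $\nu$ for every $t$, and $\lambda$-almost every curve $c$ has absolutely continuous coordinates and satisfies $c'=b\circ c$ almost everywhere.}

\begin{proposition}\label{prop:approx}
Assume {\rm(Sm)} or {\rm(An)}, and let $f$ be strongly visible. Let $K\subset M$ be compact, $Y:=u(K)$, and let $\beta:Y\to[0,\infty]$ be lower semicontinuous with $\beta\circ u\ge B_f$ on $K$. For every $\eps>0$ there is a cylindrical function $F$ such that
\begin{gather}
|F\circ u-f|<\eps\quad\text{and}\quad|d(F\circ u)-df|<\eps\qquad\text{on }K,\label{eq:C1}\\
q_y(\nabla F(y))<\beta(y)+\eps\qquad\text{for all }y\in Y.\label{eq:var}
\end{gather}
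\end{proposition}

\begin{proof}
We may enlarge $K$ and extend $\beta$ by $\infty$. As $M$ is connected, the original points can be joined to a base point by paths of bounded length in a larger compact set. Hence the first inequality in \eqref{eq:C1} follows from the second, after decreasing $\eps$ and adding a constant to $F$. We disregard it from now on.

\emph{Step 1: separation.} For $y\in Y$ let $\Kk_\eps(y)$ be the set of $\ell\in H$ such that
\[
|\la\ell,du\ra-df|<\eps\ \text{ on }K\cap u^{-1}(y),\qquad q_y(\ell)<\beta(y)+\eps .
\]
It is convex, and it is nonempty by Lemma \ref{lem:ell}. The set $\{(y,\ell):\ell\in\Kk_\eps(y)\}$ is open in $Y\times H$, because $K$ is compact and $\beta$ is lower semicontinuous. Therefore
\[
\Oo:=\{\omega\in C(Y,H):\omega(y)\in\Kk_\eps(y)\text{ for all }y\}
\]
is open and convex. Patching constant maps by a partition of unity shows that each $\ell\in\Kk_\eps(y)$ is the value at $y$ of some $\omega\in\Oo$.

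We must show that $\Oo$ contains $\nabla F|_Y$ for some cylindrical $F$. Suppose it does not. By the Hahn-Banach theorem, some continuous linear functional on $C(Y,H)$ vanishes on all these gradients and is negative on $\Oo$. It is represented by an $H$-valued measure of finite variation. After scaling, this measure is $b\,\nu$, where $\nu$ is a probability measure and $b:Y\to H$ is a Borel map with $|b|=1$. Thus
\begin{equation}\label{eq:sep}
\int\la b,\nabla F\ra\,d\nu=0\ \text{ for cylindrical }F,\qquad\int\la b,\omega\ra\,d\nu<0\ \text{ for }\omega\in\Oo .
\end{equation}

\emph{Step 2: the support function.} Let $(\omega_j)$ be a dense sequence in $\Oo$, and put
\[
\sigma(y):=\sup_j\la b(y),\omega_j(y)\ra=\sup_{\ell\in\Kk_\eps(y)}\la b(y),\ell\ra .
\]
This is a Borel function, bounded below. For fixed $J$, split $Y$ into Borel sets on which $\max_{j\le J}\la b,\omega_j\ra$ is attained by a fixed index. Approximate their indicator functions in $L^1(\nu)$ by a continuous partition of unity $(\zeta_j)$. Since $\sum\zeta_j\omega_j\in\Oo$, \eqref{eq:sep} gives $\int\max_{j\le J}\la b,\omega_j\ra\,d\nu\le0$. By monotone convergence,
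\begin{equation}\label{eq:sigma}
\sigma\in L^1(\nu),\qquad\int\sigma\,d\nu\le0 .
\end{equation}

Put $\rho:=\eps/(2+2\max_K|du|)$. If $0<\eps'\le\eps/2$ and $\ell\in\Kk_{\eps'}(y)$, then $\ell+\rho b(y)\in\Kk_\eps(y)$, so $\la\ell,b(y)\ra\le\sigma(y)-\rho$. Now let $\xi\in K\cap u^{-1}(y)$ and $v\in T_\xi M$ satisfy $du(v)=b(y)$. Then $df(v)\le\la\ell,b(y)\ra+\eps'|v|$. Such an $\ell$ exists for every $\eps'$, and hence
\begin{equation}\label{eq:margin}
df(v)\le\sigma(y)-\rho .
\end{equation}

\emph{Step 3: decomposition into curves.} Let $\lambda$ be given by the superposition principle. By Fubini's theorem, $\vartheta:=\sigma\circ c-\rho$ is integrable for $\lambda$-almost every $c$. By \eqref{eq:margin}, Lemma \ref{lem:chain} applies to almost every $c$. Since $c(t)$ has law $\nu$ for all $t$, we obtain from \eqref{eq:sigma}
\[
0=\int\big(\bar f(c(1))-\bar f(c(0))\big)\,d\lambda(c)\le\int\sigma\,d\nu-\rho<0 .
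\]
This contradiction proves the proposition.
\end{proof}

On analytic models the approximation can be made exact on large sets. This will control the size of the bias.

\begin{proposition}\label{prop:exact}
Assume {\rm(An)}. There are compact sets $Y_1\subset Y_2\subset\cdots$ with union $u(M)$ such that, for any given $k$, the function $F$ in Proposition \ref{prop:approx} can be chosen with $F\circ u=f$ on $u^{-1}(Y_k)$.
\end{proposition}

\begin{proof}
With the notation of Lemma \ref{lem:boxes}, put $Y_{1,k}:=u(S_1)$ and
\[
Y_{j,k}:=\{y\in u(S_j):\operatorname{dist}(y,u(S_1\cup\dots\cup S_{j-1}))\ge1/k\},\qquad 2\le j\le k.
\]
The sets $Y_k:=\bigcup_{j\le k}Y_{j,k}$ increase to $u(M)$.

Fix $k$. The compact sets $Y_{j,k}$ are pairwise disjoint, so their projections to sufficiently many coordinates are also disjoint. Choose cylindrical functions $\zeta_j$, bounded with bounded gradient, equal to $1$ on $Y_{j,k}$ and to $0$ on the other sets. Choose $\theta_j\in C_c^\infty(U_j)$ equal to $1$ on $\pi_j(u(S_j))$. For $g\in C^1(M)$ define the cylindrical function
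\[
\Ee g:=\sum_{j\le k}\zeta_j\cdot\big((\theta_j\cdot(g\circ\iota_j))\circ\pi_j\big).
\]
If $g$ is visible and constant on fibers, then $(\Ee g)\circ u=g$ on $u^{-1}(Y_k)$ by \eqref{eq:factor}. Moreover $|\Ee g|+|\nabla\Ee g|\le C_k\max_{K'}(|g|+|dg|)$, where $K':=\bigcup_{j\le k}\iota_j(\operatorname{supp}\theta_j)$ and $C_k$ is independent of $g$.

Apply Proposition \ref{prop:approx} on $K\cup K'$, with $\beta$ extended by $\infty$ and with $\eps'$ in place of $\eps$, to obtain $F_0$. For small $\eps'$ the function $F:=F_0+\Ee(f-F_0\circ u)$ has all the required properties.
\end{proof}

\section{Attainment of the bound on singular statistical models}\label{sec:attain}

In this section we turn the approximations of Section \ref{sec:approx} into estimators and prove the general attainment theorem (Theorem \ref{thm:main}). We then specialize it, show that its hypotheses are needed, and relate it to the literature.

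\subsection{Bias and variance of plug-in estimators}

Put $\bar\Phi_n:=\frac1n\sum_{i=1}^n\Phi(x_i)$. The following is the delta method, together with an estimate for the derivative of the bias.

\begin{lemma}\label{lem:plug}
Let $F$ be cylindrical. The estimators $T_n:=F(\bar\Phi_n)$ are bounded. Their means $f_n$ and their variances satisfy, uniformly on compact sets,
\[
\sqrt n\,(f_n-F\circ u)\to0,\qquad df_n\to d(F\circ u),\qquad\sqrt{nV_\xi[T_n]}\to q_{u(\xi)}\big(\nabla F(u(\xi))\big).
\]
\end{lemma}

\begin{proof}
Only finitely many coordinates are involved, and they range over a compact cube. Let $y=u(\xi)$, let $X_n$ consist of these coordinates of $\bar\Phi_n-y$, and write
\[
T_n=F(y)+\la\nabla F(y),X_n\ra+R_n .
\]
Since $\nabla F$ is uniformly continuous on the cube, for each $\eta>0$ there is $C_\eta$ with $|R_n|\le\eta|X_n|+C_\eta|X_n|^2$. Uniformly in $\xi$ we have $\E_\xi|X_n|^2\le1/n$ and $\E_\xi|X_n|^4=O(n^{-2})$. Hence $n\E_\xi R_n^2\to0$ uniformly, which proves the first and third assertions. By \eqref{eq:diff},
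\[
|df_n(v)-d(F\circ u)(v)|=\Big|\E_\xi\Big(R_n\sum_i s_v(x_i)\Big)\Big|\le\sqrt{n\E_\xi R_n^2}\,\sqrt{\g(v,v)},
\]
which proves the second.
\end{proof}

\subsection{A general attainment theorem}

We call $(T_n)$ \emph{efficient} for $f$ if it is asymptotically $C^1$-unbiased and
\[
nV_\xi[T_n]\longrightarrow B_f(\xi)^2\qquad\text{for every }\xi\in M .
\]
Recall that a function with values in $[0,\infty]$ is of \emph{Baire class one} if it is a pointwise limit of continuous functions.

\begin{theorem}[Attainment of the Cram\'er-Rao bound]\label{thm:main}
Let $(M,\Om,\pb)$ be a $2$-integrable statistical model and $f\in C^1(M)$, and assume {\rm(Sm)} or {\rm(An)}. Then $f$ has an asymptotically $C^1$-unbiased sequence of estimators if and only if it is strongly visible. In that case the following hold.
\begin{enumerate}
\item Let $\beta:M\to[0,\infty]$ be lower semicontinuous and constant on fibers, with $\beta\ge B_f$. There is an asymptotically $C^1$-unbiased sequence with
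\[
\sqrt{nV_\xi[T_n]}\le\beta(\xi)+o(1)\qquad\text{uniformly on compact sets.}
\]
In particular, at each point $\xi$ the least possible value of $\lim nV_\xi[T_n]$ is $B_f(\xi)^2$.
\item An efficient sequence exists if and only if $B_f$ is of Baire class one. This holds if and only if all the sets $\{B_f<r\}$ are $F_\sigma$-sets.
\item The estimators in {\rm(1)} and {\rm(2)} can be taken to be bounded functions of finitely many empirical frequencies. Under {\rm(An)} they can be chosen so that, in addition, $\sqrt n\,(\E_\xi T_n-f(\xi))\to0$ for every $\xi\in M$.
\end{enumerate}
\end{theorem}

\begin{proof}
The necessity of strong visibility and all lower bounds are contained in Proposition \ref{prop:lower}. Let $f$ be strongly visible. Choose compact sets $K_1\subset K_2\subset\cdots$ whose interiors cover $M$.

Suppose we are given lower semicontinuous functions $\beta_k$ on $u(K_k)$ with $\beta_k\circ u\ge B_f$. Proposition \ref{prop:approx}, applied to $K_k$, $\beta_k$ and $\eps=1/k$, yields cylindrical functions $F_k$. Under (An) we also arrange that $F_k\circ u=f$ on $u^{-1}(Y_k)$, by Proposition \ref{prop:exact}. Choose $n_1<n_2<\cdots$ so that for $n\ge n_k$ the three errors in Lemma \ref{lem:plug} for $F_k$ are less than $1/k$ on $K_k$. Put
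\[
T_n:=F_k(\bar\Phi_n)\qquad\text{for }n_k\le n<n_{k+1},
\]
and $T_n:=0$ for $n<n_1$. For $n_k\le n<n_{k+1}$ we then have on $K_k$
\begin{equation}\label{eq:final}
|f_n-f|\le\frac2k,\qquad|df_n-df|\le\frac2k,\qquad\sqrt{nV_\xi[T_n]}\le\beta_k(u(\xi))+\frac2k .
\end{equation}
Under (An), moreover, $\sqrt n\,|f_n-f|\le1/k$ on $K_k\cap u^{-1}(Y_k)$, and these sets increase to $M$. So $(T_n)$ is asymptotically $C^1$-unbiased and has the properties in (3). It remains to choose the $\beta_k$. The choice $\beta_k=\infty$ proves the first sentence of the theorem.

For (1), define $\beta_k$ by $\beta_k\circ u=\beta$. Its sublevel sets $u(K_k\cap\{\beta\le r\})$ are compact, so it is lower semicontinuous, and \eqref{eq:final} gives the assertion. For the statement about a single point $\xi$, let $\beta$ equal $B_f(\xi)$ on the fiber through $\xi$ and $\infty$ elsewhere.

For (2), suppose first that all $\{B_f<r\}$ are $F_\sigma$-sets. For each rational $r>0$ write this set as a countable union of compact sets $L$, and enumerate all the resulting pairs as $(r_j,L_j)$. Put
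\[
\beta_k(y):=\min\{r_j: j\le k,\ y\in u(L_j)\},\qquad\min\emptyset:=\infty .
\]
These functions are lower semicontinuous. Since $B_f$ is constant on fibers, $\beta_k\circ u$ decreases pointwise to $B_f$. By \eqref{eq:final} and Proposition \ref{prop:lower}, $(T_n)$ is efficient. Bounded estimators have continuous variance, so $B_f$ is of Baire class one.

Conversely, suppose that $B_f$ is of Baire class one or that an efficient sequence exists. The variance of any estimator is lower semicontinuous, since it is the supremum over $N$ of the continuous functions $\frac12\E_\xi\min\{N,(T_n-T_n')^2\}$, where $T_n'$ is an independent copy. So in both cases $B_f$ is a pointwise limit of lower semicontinuous functions $h_n$. Then
\[
\{B_f<r\}=\bigcup_{j,N}\ \bigcap_{n\ge N}\{h_n\le r-1/j\}
\]
is an $F_\sigma$-set.
\end{proof}

\subsection{Special cases}\label{subs:special}

\

(A) For identifiable models we obtain the converse of \eqref{eq:JLS}, also for vector valued feature functions.

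\begin{corollary}\label{cor:ident}
Let $\pb$ be injective, and let $\varphi=(\varphi^1,\dots,\varphi^k):M\to\R^k$ satisfy {\rm(Sm)} or {\rm(An)} in each component. Then $\varphi$ has an asymptotically $C^1$-unbiased sequence $T_n=(T_n^1,\dots,T_n^k)$ if and only if it is visible. In that case the sequence can be chosen so that, at every $\xi\in M$,
\[
n\operatorname{Cov}_\xi(T_n^i,T_n^j)\longrightarrow\la d\varphi^i,d\varphi^j\ra_{\hat\g^{-1}}(\xi),
\]
and $\sqrt n(T_n-\E_\xi T_n)$ is asymptotically normal with this covariance. Under {\rm(An)} both conclusions can also be had with $T_n$ centered at $\varphi(\xi)$ instead of $\E_\xi T_n$.
\end{corollary}

\begin{proof}
By Remark \ref{rem:inj} we may apply Theorem \ref{thm:main} to each $\varphi^i$ with $\beta=B_{\varphi^i}<\infty$. Then \eqref{eq:linear} holds for each component. The function $\psi_\mu$ of $\varphi^i$ is the score of its gradient with respect to $\hat\g$, so the scalar products of these functions are as stated. The central limit theorem and Theorem \ref{thm:main}(3) give the rest.
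\end{proof}

Thus, for $n$ observations, the two sides of the inequality in \cite[Theorem 4.4]{JLS2017} differ by $o(1/n)$ at every point. If $m=1$, then (Sm) holds for every $2$-integrable model and every $C^1$-function.

\

(B) For compact analytic models no identifiability is needed.

\begin{corollary}\label{cor:compact}
Let $M$ be compact and the model analytic. Every strongly visible function $f$ has an efficient sequence with $n\E_\xi(T_n-f(\xi))^2\to B_f(\xi)^2$ for all $\xi\in M$.
\end{corollary}

\begin{proof}
Cover $M$ by finitely many closed analytic coordinate cubes, and let $D$ be their disjoint union. The ring of germs of analytic functions along a compact cube is Noetherian \cite{Frisch1967}. Applying this to the functions $u_i(\xi)-u_i(\xi')$ on $D\times D$, we find $N$ such that $w:=(u_1,\dots,u_N)$ has the same fibers as $\pb$.

The map $w|_D$ is definable in the o-minimal structure $\R_{\rm an}$. By Hardt's triviality theorem \cite[Chapter 9]{Dries1998}, $w(D)$ is a finite union of locally closed sets $C_j$ over each of which $w|_D$ is topologically a product. Every point of $D$ above $C_j$ therefore lies on a continuous section over $C_j$. Move the vectors in \eqref{eq:sup} along such sections, keeping their coordinates fixed. By \eqref{eq:score}, the norm in \eqref{eq:sup} equals $2\|\sum d\pb^{1/2}(v_i)\|$ and varies continuously. Hence $B_f$, regarded as a function on $C_j$, is lower semicontinuous. It follows that all $\{B_f<r\}$ are $F_\sigma$-sets, and Theorem \ref{thm:main} applies.
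\end{proof}

(C) The conclusion of Corollary \ref{cor:compact} also holds for the normal mixture of Example \ref{ex:mix}. This model is analytic, and $B_f$ is constant on the closed set $\{ab=0\}$ and continuous off it.

\

(D) The condition in Theorem \ref{thm:main}(2) can fail on a noncompact analytic model. Let $M=\R$, and toss two independent coins with success probabilities $p_1=(2+\cos t)/4$ and $p_2=(2+\cos\sqrt2t)/4$. Let $f=p_1$. The curve $(p_1,p_2)$ crosses itself transversally at the dense set of parameters $t=\pi j+\pi k/\sqrt2$, with $j,k$ nonzero integers. At these points $B_f^2=p_1(1-p_1)$. Off a countable set the fiber is $\{\pm t\}$ and $B_f^2=(p_1')^2/\g$, which is strictly smaller when $p_2'\ne0$. So $B_f$ has no point of continuity in an interval where $p_2'\neq0$, and it is not of Baire class one. The bound is attainable at each point, but not at all points by one sequence.

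\subsection{Sharpness of the smoothness assumptions}\label{subs:sharp}

A bounded $C^1$-map $z:M\to\R^N$ defines a $2$-integrable model on $N+1$ points. We give the $i$-th point probability $\frac1{N+1}+\eps z_i$ for $i\le N$, with $\eps$ so small that all $N+1$ probabilities are bounded away from zero. On this model the mean of any estimator is a polynomial in $z$.

\begin{proposition}\label{prop:sharp}
Let $m\ge2$, and let $M$ be an open ball in $\R^m$.
\begin{enumerate}
\item There are an injective $C^\infty$-model and a visible $C^{m-1}$-function that has no asymptotically $C^1$-unbiased sequence of estimators.
\item There are an injective $C^{m-1}$-model and a $C^{m-1}$-function $f$ with a bounded unbiased estimator, such that no sequence $(T_n)$ satisfies $\E_\xi T_n\to f(\xi)$ and $\limsup nV_\xi[T_n]\le\|df\|^2_{\hat\g^{-1}}(\xi)$ for all $\xi$.
\end{enumerate}
\end{proposition}

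\begin{proof}
Both parts use the phenomenon discovered by Whitney \cite{Whitney1935}. Fix $\alpha\in(m-1,m)$. By \cite{Assouad1983} there is an arc $\gamma:[0,1]\to M$ with $|s-t|\le C|\gamma(s)-\gamma(t)|^\alpha$. Whitney's extension theorem, applied to the jet with value $t$ and vanishing derivatives at $\gamma(t)$, gives $f\in C^{m-1}(\R^m)$ with $f(\gamma(t))=t$ and $df=0$ on the arc.

For a compact subset $Z$ of the arc, choose a smooth $\rho\ge0$ with zero set $Z$. Let $g$ be a $C^1$-function on $\R^m$ that is injective on $Z$ and has $dg=0$ on $Z$. Then
\[
z(\xi):=(g(\xi),\ \rho(\xi),\ \rho(\xi)\xi)\in\R^{m+2}
\]
is injective, is an immersion off $Z$, and has $dz=0$ on $Z$. So $f$ is visible on the resulting model.

(1) Let $K$ be the convex hull of the arc, and choose $\delta>0$ with $\delta\max_K|df|<1$. Cover the rationals in $(0,1)$ by open intervals $J_i\subset(0,1)$ with $\sum\operatorname{diam}\gamma(J_i)\le\delta$. The compact set $Z:=\gamma([0,1]\setminus\bigcup J_i)$ is totally disconnected. Hence its points are separated by countably many functions $\zeta_j\in C_c^\infty(\R^m)$, each of which takes only the values $0$ and $1$ near $Z$. Put $g:=\sum\eps_j\zeta_j$, where $0<\eps_{j+1}\le\eps_j/3$ and the series converges in $C^\infty$. This $g$ is injective and critical on $Z$, and the model is smooth.

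The mean $h$ of any estimator is smooth with $dh=0$ on $Z$. So $h(Z)$ is a null set by \cite{Morse1939}. The interval $h(\gamma([0,1]))$ is covered by $h(Z)$ and the sets $h(\gamma(J_i))$, whence
\[
|h(\gamma(1))-h(\gamma(0))|\le\delta\max_K|dh| .
\]
This inequality passes to $C^1$-limits, and $f$ violates it.

(2) Let $Z$ be the whole arc and $g:=f$. Then $f$ is the mean of an affine function of the indicator of the first sample point, and $\|df\|_{\hat\g^{-1}}=0$ on $Z$. The curve $t\mapsto\pb(\gamma(t))$ is an affinely parametrized segment in the open simplex, so its Fisher information is bounded by some $I_0$. The classical Cram\'er-Rao inequality on this segment gives
\[
\Big|\frac{d}{dt}f_n(\gamma(t))\Big|^2\le I_0\,nV_{\gamma(t)}[T_n] .
\]
Suppose the right hand side tends to $0$ for every $t$. By Baire's theorem it is bounded, uniformly in $n$, on some interval $[t_0,t_1]$ with $t_0<t_1$. Dominated convergence gives $f_n(\gamma(t_1))-f_n(\gamma(t_0))\to0$, whereas $f(\gamma(t_1))-f(\gamma(t_0))=t_1-t_0$.
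\end{proof}

\begin{example}\label{ex:mse}
The statement on the bias in Theorem \ref{thm:main}(3) does not extend to $C^\infty$-models. Let $M=(-1,2)$, let $Z\subset[0,1]$ be the Cantor set, and let $\rho\ge0$ be a smooth function on $\R$ with zero set $Z$. Define $z$ and $f$ by $z'=\rho^2$ and $f'=\rho$. The model is injective and $f$ is visible.

Suppose that $\sup_n n\E_\xi(T_n-f(\xi))^2<\infty$ for every $\xi\in Z$. By Baire's theorem the supremum is bounded on a nonempty relatively open subset of $Z$. For distinct $\xi,\xi'$ in this subset take $n=\lceil|z(\xi)-z(\xi')|^{-2}\rceil$. The Hellinger affinity of $\pb(\xi)^n$ and $\pb(\xi')^n$ is then bounded below by a positive constant, and so is the mass of their minimum. Integrating
\[
|f(\xi)-f(\xi')|^2\le2(T_n-f(\xi))^2+2(T_n-f(\xi'))^2
\]
against this minimum gives $|f(\xi)-f(\xi')|\le C|z(\xi)-z(\xi')|$. But $|z(\xi)-z(\xi')|\le\max_{[\xi,\xi']}\rho\cdot|f(\xi)-f(\xi')|$, a contradiction as $\xi'\to\xi$.
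\end{example}

\subsection{Comparison with earlier work}\label{subs:compare}

For regular models, asymptotic attainment is classical \cite{IH1981}. The use of conditions on the bias and on its derivative to define the competing estimators goes back at least to Borovkov \cite{Borovkov1998}.

For a degenerate Fisher matrix, Stoica and Marzetta \cite{SM2001} found the necessary range condition on the derivative of the mean, which is the matrix form of visibility; see also \cite{BHE2009}. Lower bounds were later extended to diffeological models (see \cite{Le2022}) and to arbitrary constraint sets \cite{DL2026}. Attaining \eqref{eq:JLS} at a single point, with unbiasedness to first order at that point only, is elementary: one adds the pre-gradient to $f(\xi)$. Theorem \ref{thm:main} instead controls the bias on the whole model and the variance at all points together. Exact unbiasedness is too much to ask, since on a finite sample space all means are polynomials in the probabilities; see also \cite{LB1993}. Likelihood methods for information matrices of corank one are studied in \cite{RCBR2000}, under conditions on higher derivatives that we do not impose.

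The bound $B_f$ is an instance of the semiparametric principle that the efficient influence function is the projection of a gradient to the closed span of all scores \cite{BKRW1998, Janssen2003, Vaart1991}. We claim no novelty for the method of Proposition \ref{prop:lower}. The new assertion is that there is no further obstruction under (Sm) or (An). Expectations of observables are also used as coordinates on singular models in \cite{Plummer2026}.

The means of bounded estimators, over all sample sizes, form an algebra, and the first sentence of Theorem \ref{thm:main} is a statement about its $C^1$-closure. For injective immersions it reduces to the $C^1$-case of Nachbin's theorem \cite{Nachbin1949}. The idea of describing such closures fiber by fiber is also due to Nachbin. For the $C^\infty$-topology, see Tougeron \cite{Tougeron1971} for analytic maps and \cite{AKOW1998} for dimension one. These results involve no constraint like \eqref{eq:var}. The duality between approximation by gradients and divergence free measures, and the decomposition of such measures into curves, come from Smirnov \cite{Smirnov1994} and Smirnov and Havin \cite{SH1999}.

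\subsection{Conclusion}

We summarize the results.
\begin{enumerate}
\item On identifiable models satisfying (Sm) or (An), the visible functions are exactly those that can be estimated with bias tending to zero in $C^1$. The reduced Fisher metric gives the optimal asymptotic covariance at all points simultaneously.
\item On unidentifiable models the exact notions are strong visibility and the bound $B_f$. The bound is attained everywhere by one sequence precisely when it is of Baire class one. On compact analytic models this is always so, also for the mean square error.
\item The order of smoothness $m=\dim M$ in (Sm) cannot be lowered to $m-1$, either for the existence of estimators or for the attainment of the bound.
\end{enumerate}

The proof uses the Hahn-Banach theorem and a diagonal argument, so it gives no rate of convergence. It also depends on $\dim M<\infty$, and we make no claim for the infinite dimensional models admitted in \cite{JLS2017}.

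\end{document}
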